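\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{The Price of Distribution-Free Chaining for Canonical Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a canonical process with log-concave tails satisfying Lata{\l}a's regularity conditions, the expected supremum is described up to constants by a majorizing measure, by an admissible sequence of partitions, by Fernique's functional, and by a separation tree. We study what is lost when the coordinates are i.i.d.\ and the object must be chosen without knowing their law. For index sets with at most $N$ points, the worst-case loss has order $\log^*N$ for majorizing measures, $\log\log N/\log\log\log N$ for partitions, and $\log\log N$ for Fernique's functional. For separation trees it is at least a power of $\log N$, and we find the exact power for their measure form. For the majorizing measure functional of Hu, Wang and Wu, the order $\log^*N$ holds over all symmetric laws with log-concave tails, with no regularity condition.
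\end{abstract}

\maketitle

\section{Introduction}

Let $Y,Y_1,Y_2,\dots$ be independent, identically distributed, symmetric random variables. For a finite set $T\subset\ell^2$, the canonical process on $T$ and its expected supremum are
\[
X_t=\sum_{i\ge1}t_iY_i,\qquad S_Y(T)=\E\max_{t\in T}X_t .
\]
Put $U(x)=-\log\PP(|Y|\ge x)$. Fix $C_0\ge4$, and let $\cL$ be the class of laws for which $U$ is convex and
\begin{equation}\label{class}
U(1)=1,\qquad U(2x)\le C_0U(x)\quad(x\ge1),\qquad U'(0)\ge1/C_0 .
\end{equation}
We write $Y\in\cL$ when the law of $Y$ is in this class.

The geometric description of $S_Y(T)$ began with the Gaussian majorizing measure theorem of Fernique \cite{Fer} and Talagrand \cite{Tal87}. Talagrand \cite{Tal94} extended it to Weibull-type variables, and Lata{\l}a \cite{Lat} to the class $\cL$; see also \cite{LT} and \cite[Chapter 8]{Talbook}. The Bernoulli case was settled by Bednorz and Lata{\l}a \cite{BL}. Hu, Wang and Wu \cite{HWW1} recently found a majorizing measure formula for all log-concave tails; see also \cite{BMM}. On the dual side, trees were used for Gaussian processes in \cite{GZ,DLP}. Hu, Ulyanov and Wang \cite{HUW} introduced parameterized separation trees for the class $\cL$, and this theory was developed further in \cite{HWW2}.

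Each of these theorems produces an object on $T$ that certifies the size of $S_Y(T)$, and builds it from the law of $Y$. For separation trees this dependence is pointed out in \cite[Remark 2.1]{HUW}. We ask whether it is necessary. \emph{Can one choose a single measure, sequence of partitions or tree, knowing only $T$, that is nearly optimal for every law?}

To make the question precise, let $\hat U(x)=x^2$ for $|x|\le1$ and $\hat U(x)=2U(|x|)-1$ for $|x|>1$. Define
\[
\cN^Y_u(x)=\sup\Big\{\sum_ix_iz_i:\sum_i\hat U(z_i)\le u\Big\},\qquad d_n^Y(s,t)=\cN^Y_{2^n}(s-t).
\]
Let $D$ be the Euclidean diameter of $T$. Put $N_0=1$ and $N_n=2^{2^n}$ for $n\ge1$. An admissible sequence $\cA=(\cA_n)_{n\ge0}$ is an increasing sequence of partitions of $T$ with $|\cA_n|\le N_n$, and $A_n(t)$ is the cell of $\cA_n$ containing $t$. Put $\eta_0=2/3$ and $\eta_n=1/N_n$ for $n\ge1$. For a probability measure $\mu$ on $T$, let
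\begin{gather*}
\rho_n^Y(\mu,t)=\min\big\{r\ge0:\mu\{s:d_n^Y(s,t)\le r\}\ge\eta_n\big\},\\
H^Y_\mu(t)=\sum_{n\ge0}\rho^Y_n(\mu,t),\qquad I^Y_\mu(t)=D+H^Y_\mu(t).
\end{gather*}
Up to constants, $I_\mu^Y$ is the function $I_\mu$ of \cite{HUW}. We consider four functionals:
\begin{align*}
M_Y(\mu)&=\max_{t\in T}I^Y_\mu(t),&
\Gamma_Y(\cA)&=\max_{t\in T}\sum_{n\ge0}\operatorname{diam}\big(A_n(t),d_n^Y\big),\\
F_Y(\mu)&=\int_TI_\mu^Y\,d\mu,&
J_Y(\mu)&=\min_{t\in\operatorname{supp}\mu}H^Y_\mu(t).
\end{align*}
The first two are the upper bounds given by majorizing measures and by generic chaining. The third is Fernique's functional. The fourth is the measure form of the separation tree functional (see Lemma \ref{tree}). For a fixed $Y\in\cL$ they are interchangeable:
\begin{equation}\label{four}
\inf_\mu M_Y(\mu)\sim\inf_{\cA}\Gamma_Y(\cA)\sim\sup_\mu F_Y(\mu)\sim\sup_\mu J_Y(\mu)\sim S_Y(T).
\end{equation}
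Here and below, the constants in $\lesssim$, $\gtrsim$ and $\sim$ depend at most on $C_0$.

Now fix the measure or the partitions first, and evaluate them with the distances of the true law. The resulting \emph{prices} are
\begin{align*}
P_M(N)&=\sup_T\inf_\mu\sup_{Y\in\cL}\frac{M_Y(\mu)}{S_Y(T)},&
P_\Gamma(N)&=\sup_T\inf_{\cA}\sup_{Y\in\cL}\frac{\Gamma_Y(\cA)}{S_Y(T)},\\
P_F(N)&=\sup_T\inf_\mu\sup_{Y\in\cL}\frac{S_Y(T)}{F_Y(\mu)},&
P_J(N)&=\sup_T\inf_\mu\sup_{Y\in\cL}\frac{S_Y(T)}{J_Y(\mu)},
\end{align*}
where $T$ ranges over the subsets of $\ell^2$ with $2\le|T|\le N$. Let $\log^*N$ be the number of times $\log_2$ must be applied to $N$ to reach a value at most $1$. Our main result determines all four prices, and shows that they are all different.

\begin{theorem}\label{main}
Let $C_0\ge4$ and $a=1/\log_2C_0$. For $N\ge2^{16}$,
\begin{align}
P_M(N)&\sim\log^*N,\label{PM}\\
P_\Gamma(N)&\sim\frac{\log\log N}{\log\log\log N},\label{PG}\\
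P_F(N)&\sim\log\log N,\label{PF}\\
P_J(N)&\sim(\log N)^{(1-a)/2}.\label{PJ}
\end{align}
The lower bound in \eqref{PJ} also holds for parameterized separation trees, even if only the sets of the tree are fixed in advance and its parameters may depend on the law.
\end{theorem}

Thus no distribution-free form of these bounds is sharp up to constants, although majorizing measures come very close. For ordered families of laws they do achieve a constant.

\begin{theorem}\label{ordered}
Let $\mathcal F\subset\cL$ be a family whose functions $U$ are totally ordered pointwise on $[1,\infty)$. For every finite $T\subset\ell^2$ there is a probability measure $\mu$ on $T$ with $M_Y(\mu)\lesssim S_Y(T)$ for all $Y\in\mathcal F$.

In contrast, the lower bounds in \eqref{PG} and \eqref{PF} already hold for the ordered family $U(x)=\max(x,x^2/v)$, $v\ge1$.
\end{theorem}

For example, one majorizing measure serves all the Weibull-type tails $U(x)=\max(x,x^p)$, $1\le p\le\log_2C_0$, at once.

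Without \eqref{class}, the moment distances $d_n^Y$ no longer give the right order. One must replace $M_Y$ by the functional $\widetilde M_Y$ of \cite{HWW1}, which we recall in Section \ref{general}. The price is unchanged.

\begin{theorem}\label{all}
Let $N\ge2^{16}$. For every $T\subset\mathbb R^d$ with $2\le|T|\le N$ there is a probability measure $\mu$ on $T$ such that
\[
\widetilde M_Y(\mu)\le C\log^*N\cdot S_Y(T)
\]
for i.i.d.\ coordinates with any symmetric law with log-concave tails, normalized as in Section \ref{general}. The constant $C$ is universal, and the order $\log^*N$ is optimal.
\end{theorem}

To our knowledge these questions have not been studied before. Standard arguments handle a bounded number of laws, by mixing measures or intersecting partitions. Using the optimal object of one fixed law loses a power of $\log N$. The closest work we know is on simultaneous approximation for families of norms in combinatorial optimization \cite{GM,CS,GMS}. The device of counting norms up to constant factors comes from there. Mixing the optimal measures of different models is the usual device of universal coding; for the link between majorizing measures and codes, see \cite{CR}.

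The iterated logarithm has a simple source. A net at level $n$ is large enough to contain a separate net for every possible behaviour of the law during the first $2^n$ levels. Our lower bound shows that looking further ahead is impossible. Partitions are more expensive, because intersecting them multiplies their cardinalities. The main step for \eqref{PG} is Theorem \ref{select}, which shows that about $n/\log n$ well-chosen laws control all the others at level $n$.

Section 2 collects the facts about a single law. Section 3 contains two selection principles, and Section 4 uses them to prove the upper bounds in Theorem \ref{main}. The examples in Section 5 give the lower bounds. Theorems \ref{ordered} and \ref{all} are proved in Section 6.

\section{Preliminaries}

Throughout, $2\le|T|\le N$, $N\ge2^{16}$, and $m=\lceil\log_2\log_2N\rceil$. Thus $N_{m-1}<N\le N_m$. We write $S_Y=S_Y(T)$ and $B_n(t,r)=\{s\in T:d_n(s,t)\le r\}$, and omit $Y$ when it is clear. All measures are probability measures on $T$.

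For $Y\in\cL$ let $Q=Q_Y=U^{-1}$. Then $Y$ has the law of $\varepsilon Q(\xi)$, where $\varepsilon$ is a random sign and $\xi$ is an independent standard exponential variable. The laws in $\cL$ correspond exactly to the continuous, increasing, concave functions $Q$ with
\[
Q(0)=0,\quad Q(1)=1,\quad Q(y)\le C_0y\ \ (y\ge0),\quad Q(C_0y)\ge2Q(y)\ \ (y\ge1).
\]
These conditions are preserved by convex combinations, and they imply
\begin{equation}\label{growth}
\tfrac12(z/y)^a\le Q(z)/Q(y)\le z/y\qquad(1\le y\le z).
\end{equation}
For integers $y\ge1$,
\begin{equation}\label{max}
\E\max_{i\le2^y}Y_i\sim Q(y).
\end{equation}
The upper bound is Jensen's inequality for $Q$. For the lower bound, the left side is at least $\E(\max_{2\le i\le 2^y}Y_i)_+$, and each $Y_i$ exceeds $Q(y/2)$ with probability $e^{-y/2}/2$.

The inverse of $\hat U$ on $[0,\infty)$ is the concave function $\hat Q$ given by $\hat Q(v)=\sqrt v$ for $v\le1$ and $\hat Q(v)=Q((v+1)/2)$ for $v\ge1$. Hence
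\begin{equation}\label{alloc}
\cN_u(x)=\sup\Big\{\sum_i|x_i|\hat Q(v_i):v_i\ge0,\ \sum_iv_i\le u\Big\},
\end{equation}
and $Q(v/2)\le\hat Q(v)\le Q(v)$ for $v\ge1$. It follows that $\cN_1=\|\cdot\|_2$ and that $\cN_u\le\cN_{cu}\le c\,\cN_u$ for $c\ge1$. In particular, $d_n\le d_{n+1}\le2d_n$, and $d_n\le2^nD$ on $T$.

A \emph{net sequence} is a sequence $(W_n)_{n\ge1}$ of nonempty subsets of $T$ with $|W_n|\le N_n$ for all $n$ and $W_n=T$ for $n\ge m$. The only deep result needed for Theorem \ref{main} is the following.

\begin{theorem}[Lata{\l}a \cite{Lat}; see {\cite[Theorem 8.3.2]{Talbook}}]\label{latala}
For $Y\in\cL$ we have $S_Y\sim\inf_{\cA}\Gamma_Y(\cA)$.
\end{theorem}

In particular $D\lesssim S_Y$. Choosing one point in each cell gives a net sequence $(W_n^Y)$ with
\begin{equation}\label{good}
\sum_{n\ge1}d_n^Y(t,W_n^Y)\lesssim S_Y\qquad(t\in T).
\end{equation}
Conversely, $\|X_t\|_u\lesssim\cN_u(t)$ for $u\ge1$ \cite[Section 8.2]{Talbook}. So the usual chaining argument gives, for every net sequence,
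\begin{equation}\label{chain}
S_Y\lesssim D+\max_{t\in T}\sum_{n\ge1}d_n^Y(t,W_n).
\end{equation}

\begin{lemma}\label{compare}
Let $Y,Z\in\cL$, and suppose that $Q_Y\le\kappa Q_Z$ on $[1,u]$. Then $\cN^Y_v\le\kappa\,\cN^Z_v$ for $v\le u$. If $u\ge2^m$, then also $S_Y\lesssim\kappa S_Z$.
\end{lemma}

\begin{proof}
Necessarily $\kappa\ge1$, so $\hat Q_Y\le\kappa\hat Q_Z$ on $[0,u]$. The first claim follows from \eqref{alloc}. For the second, apply \eqref{chain} to $(W_n^Z)$.
\end{proof}

The next lemma relates measures and nets by known arguments. Part (c) is a variant of the estimate for Fernique's functional in \cite[Section 4.1]{HUW}. For a single metric, the functional in (d) is studied in \cite{BDOS}, and a fixed-point argument of this kind appears in \cite{MN}.

\begin{lemma}\label{basic}
Let $Y\in\cL$.
\begin{enumerate}
\item[(a)] Every net sequence determines a measure $\mu$, independent of $Y$, with $I_\mu(t)\lesssim D+\sum_nd_n(t,W_n)$ for all $t$.
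\item[(b)] For every $\mu$ there is a net sequence with $d_n(t,W_n)\le2\rho_n(\mu,t)$ for all $n\ge1$ and all $t$.
\item[(c)] For every $\nu$ and every net sequence, $F_Y(\nu)\lesssim D+\int\sum_nd_n(t,W_n)\,d\nu(t)$.
\item[(d)] There is a measure $\mu$ with $\sum_{n=0}^m\rho_n(\mu,t)\gtrsim S_Y$ for all $t\in\operatorname{supp}\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
We always have $\rho_0\le D$ and $\rho_1\le2D$.

(a) Mix the uniform measures on the sets $W_n$ with weights $2^{-n}$. Each point of $W_n$ receives mass at least $2^{-n}/N_n\ge\eta_{n+1}$. Hence $\rho_{n+1}(\mu,t)\le2d_n(t,W_n)$.

(b) For $n<m$, scan the points $t$ in order of increasing $\rho_n(\mu,t)$. Put $t$ into $W_n$ if $B_n(t,\rho_n(\mu,t))$ is disjoint from the balls of the points already chosen. Each ball has mass at least $1/N_n$, so $|W_n|\le N_n$. Every ball meets a chosen ball of no larger radius, which gives the distance bound.

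(c) Fix $n\ge1$ and $r>0$. Suppose that $\rho_{n+1}(\nu,t)>4r$ and that $d_n(t,w)\le r$ for some $w\in W_n$. Then $B_n(w,r)\subset B_{n+1}(t,4r)$, so $\nu(B_n(w,r))<1/N_{n+1}$. The set of all such $t$ therefore has mass at most $N_n/N_{n+1}=1/N_n$. Integrating over $0<r<2^{n-1}D$ gives
\[
\int\rho_{n+1}(\nu,t)\,d\nu(t)\le4\int d_n(t,W_n)\,d\nu(t)+2^{n+1}D/N_n .
\]
Now sum over $n$.

(d) Let $\eta_0'=1/2$ and $\eta_n'=\eta_{n+1}$ for $n\ge1$. Choose continuous functions $\psi_n:[0,1]\to[0,1]$ equal to $1$ on $[0,\eta_n']$ and to $0$ on $[\eta_n,1]$. Put
\[
h_\mu(t)=\sum_{n=0}^m\int_0^\infty\psi_n\big(\mu(B_n(t,r))\big)\,dr\le\sum_{n=0}^m\rho_n(\mu,t).
\]
For $n\ge1$ the $n$th integral is at least $\rho_{n+1}(\mu,t)/2$. Among two points at distance $D$, at least one has its $0$th integral at least $D/2$. By (b) and \eqref{chain}, $\max_th_\mu(t)\gtrsim S_Y$ for every $\mu$. Since $h_\mu$ is continuous in $\mu$, Kakutani's fixed point theorem gives a measure $\mu$ supported on the maximizers of $h_\mu$.
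\end{proof}

Since $J_Y\le F_Y$, Theorem \ref{latala} and Lemma \ref{basic} prove \eqref{four}. Parts (b) and (c) also give
\begin{equation}\label{gibbs}
F_Y(\nu)\lesssim\int I^Y_\mu\,d\nu\qquad\text{for all measures }\mu,\nu .
\end{equation}

Finally, we describe the parameterized separation trees of \cite{HUW} in our notation. Such a tree $\cT$ is a rooted tree of nonempty subsets of $T$, in which the children of a node are disjoint subsets of it. Each non-root node $B$ has an integer $\mathbf n(B)\ge1$ and a radius $\delta(B)\ge0$. (In \cite{HUW} the radius has the form $2^{\mathbf n(B)}r^{-\mathbf j(B)}$.) Put $K(B)=\{x:\cN^Y_{2^{\mathbf n(B)}}(x)\le\delta(B)\}$. We use only the following requirements.
\begin{itemize}
\item Along a branch, $\mathbf n(B)$ increases strictly and the sets $K(B)$ decrease.
\item If $\delta(B)>0$, the parent of $B$ has $N_{\mathbf n(B)}$ children.
\item The sets $B+K(B)$ of distinct siblings are disjoint.
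\end{itemize}
Up to the factor $\log2$, the value of the tree is the minimum over its branches of $\sum_B\delta(B)$.

Let $\mu_\cT$ split the mass of each node equally among its children, and place the mass of each terminal node on one of its points. This measure depends neither on the law nor on the parameters.

\begin{lemma}\label{tree}
The value of a parameterized separation tree $\cT$ for $Y$ is at most $2J_Y(\mu_\cT)$.
\end{lemma}

\begin{proof}
Let $t\in\operatorname{supp}\mu_\cT$, let $B\ni t$ have $\delta(B)>0$, and put $n=\mathbf n(B)$. A point of the support outside $B$ lies in a sibling of some node $B'\supset B$. It is therefore outside $B'+K(B')\supset t+K(B)$. Hence $\mu_\cT(B_n(t,\delta(B)))\le1/N_n<\eta_{n-1}$, and so $\rho_{n-1}(\mu_\cT,t)\ge\delta(B)/2$. Sum along the branch of $t$.
\end{proof}

\section{Selection principles}

The \emph{type} of $Y\in\cL$ at horizon $b$ is the sequence $(\lfloor\log_2Q(2^k)\rfloor)_{0\le k\le b}$.

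\begin{lemma}\label{types}
There are at most $2^b$ types at horizon $b$. If $Y$ and $Z$ have the same type, then $Q_Y\le4Q_Z$ on $[1,2^b]$.
\end{lemma}

\begin{proof}
The sequence starts at $0$, and its increments are $0$ or $1$ because $Q(y)\le Q(2y)\le2Q(y)$. If $2^k\le y<2^{k+1}$ and $k\le b$, then $Q_Y(y)\le2Q_Y(2^k)\le4Q_Z(y)$.
\end{proof}

Put $b_0=1$ and $b_{\ell+1}=2^{b_\ell}$. The first principle selects nets that are optimal for all laws on each block of levels $(b_\ell,b_{\ell+1}]$.

\begin{proposition}\label{nets}
There is a net sequence $(W_n)$ such that, for all $Y\in\cL$, $t\in T$ and $\ell\ge0$,
\[
\sum_{b_\ell<n\le b_{\ell+1}}d_n^Y(t,W_n)\lesssim S_Y .
\]
\end{proposition}

\begin{proof}
Let $W_1$ be a single point. Fix $\ell$. For each type at horizon $b_{\ell+1}$, choose a law $Z$ of that type such that $S_Z$ is at most twice the infimum of $S_Y$ over the type. For $b_\ell<n\le b_{\ell+1}$ with $n<m$, let $W_n$ be the union of the sets $W^Z_{n-1}$ over the chosen laws. Then
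\[
|W_n|\le2^{b_{\ell+1}}N_{n-1}=N_{b_\ell}N_{n-1}\le N_n .
\]
Given $Y$, let $Z$ be the chosen law of its type. For $n$ in the block, Lemmas \ref{compare} and \ref{types} give $d_n^Y(t,W_n)\le8\,d^Z_{n-1}(t,W^Z_{n-1})$. By \eqref{good}, the sum over the block is $\lesssim S_Z\le2S_Y$.
\end{proof}

The second principle concerns the conjugate functions
\[
f_Y(\lambda)=\sup_{v\ge0}\big(\lambda\hat Q_Y(v)-v\big)\in[0,\infty],\qquad\lambda\ge0 .
\]
They are convex and nondecreasing. Moreover, $f_Y(\lambda)=\lambda^2/4$ for $\lambda\le2$, and $f_Y(\lambda)\ge\lambda-1>1$ for $\lambda>2$. For $r>0$ we have
\begin{align}
\cN_u(x)\le ru\quad&\Longrightarrow\quad\sum_if_Y(|x_i|/r)\le u,\label{dual1}\\
\sum_if_Y(|x_i|/r)\le u'\quad&\Longrightarrow\quad\cN_u(x)\le r(u+u').\label{dual2}
\end{align}
Indeed, under the hypothesis of \eqref{dual1}, $\sum_i|x_i|\hat Q(v_i)/r\le\max(u,\sum_iv_i)$ for all $v_i\ge0$. The implication \eqref{dual2} follows directly from \eqref{alloc}.

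Put $R_n=n/\log(n+1)$ for $n\ge1$. Then $1\le R_n\le2^n$ and $R_n\le R_{n+1}\le2R_n$.

\begin{theorem}[Selection of laws]\label{select}
Let $n\ge1$ and $u=2^n$. Let $\cG$ be a finite nonempty family of functions of the form $\lambda\mapsto f_Y(\lambda/r)$, with $Y\in\cL$ and $r>0$. There is a subfamily $\cG_0\subset\cG$ with $|\cG_0|\lesssim R_n$ and the following property. If $x\in\ell^2$ satisfies
\begin{equation}\label{hyp}
\sum_ig(|x_i|)\le u\qquad\text{for all }g\in\cG_0,
\end{equation}
then $\sum_ig(|x_i|/2)\lesssim R_nu$ for all $g\in\cG$.
\end{theorem}

\begin{proof}
Let $G=\max_{g\in\cG}g$ and
\[
\Lambda=\{\lambda\in2^{\mathbb Z}:1<G(\lambda)\le u\}.
\]
By convexity $G(2\lambda)\ge2G(\lambda)$, so $|\Lambda|\le n$. Put $w=\lceil\frac14\log_2(n+1)\rceil$. We build $\cG_0$ in three steps. At each moment, $h$ denotes the maximum of the functions selected so far.

First, select a function $g_1$ with the smallest $r$. If $G(\lambda)\le1$, every member of $\cG$ is in its quadratic range at $\lambda$, and hence $G(\lambda)=g_1(\lambda)$.

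Second, consider the thresholds $\theta=2^{jw}$ with $0\le jw<n$, and also $\theta=u$. For each of them, let $\lambda_\theta$ be the smallest element of $2^{\mathbb Z}$ with $G(\lambda_\theta)>\theta$. Select a function that attains $G$ at $\lambda_\theta$. This uses at most $n/w+2$ functions. Given $\lambda\in\Lambda$, take the largest threshold $\theta=2^{jw}$ below $G(\lambda)$. Then $\lambda\ge\lambda_\theta$, so $h(\lambda)>\theta$. Thus
\begin{equation}\label{window}
G(\lambda)\le2^wh(\lambda)\qquad(\lambda\in\Lambda).
\end{equation}

Third, as long as some $g\in\cG$ satisfies $g>2h$ at $\sqrt n$ or more points of $\Lambda$, select it. Each such selection lowers the nonnegative quantity $\sum_{\lambda\in\Lambda}\log_2(G(\lambda)/h(\lambda))$ by at least $\sqrt n$. By \eqref{window}, this quantity is at most $nw$ initially. Altogether,
\[
|\cG_0|\le3+n/w+w\sqrt n\lesssim R_n .
\]

Now assume \eqref{hyp}. For $x_i\ne0$, let $\lambda_i\in2^{\mathbb Z}$ satisfy $|x_i|/2<\lambda_i\le|x_i|$. The function selected for $\theta=u$ forces $\lambda_i<\lambda_u$, so $G(\lambda_i)\le u$. Fix $g\in\cG$, and call $\lambda\in\Lambda$ exceptional if $g(\lambda)>2h(\lambda)$. There are fewer than $\sqrt n$ exceptional points. We split $\sum_ig(\lambda_i)$ into three parts.

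The indices with $G(\lambda_i)\le1$ contribute at most $\sum_ig_1(\lambda_i)\le u$. The indices with $\lambda_i\in\Lambda$ not exceptional contribute at most $2\sum_ih(\lambda_i)\le2|\cG_0|u$. For an exceptional $\lambda$, apply \eqref{hyp} to a selected function attaining $h(\lambda)$. This gives $|\{i:\lambda_i=\lambda\}|\,h(\lambda)\le u$, so by \eqref{window} these indices contribute at most $2^wu$. Therefore
\[
\sum_ig(|x_i|/2)\le\sum_ig(\lambda_i)\le\big(1+2|\cG_0|+2^w\sqrt n\big)u\lesssim R_nu .\qedhere
\]
\end{proof}

\section{The proof of the upper bounds}

\subsection{The upper bound in \eqref{PM}}
Take the net sequence of Proposition \ref{nets}. The level $n=1$ contributes at most $2D$, and the levels $n\ge m$ contribute nothing. At most $\log^*N$ blocks meet $[2,m)$. The measure of Lemma \ref{basic}(a) therefore satisfies $M_Y(\mu)\lesssim\log^*N\cdot S_Y$ for every $Y\in\cL$.

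\subsection{The upper bound in \eqref{PG}}
We first turn nets into partitions without knowing the law.

\begin{proposition}\label{part}
For every net sequence there is an admissible sequence $\cA$ such that, for all $Y\in\cL$,
\[
\Gamma_Y(\cA)\lesssim D+\max_{t\in T}\sum_{n\ge1}R_n\,d_n^Y(t,W_n).
\]
\end{proposition}

\begin{proof}
Fix $n\ge1$ and put $u=2^n$. Let $\mathcal Z$ contain one law of each type at horizon $2n$, so $|\mathcal Z|\le4^n$. For $t\in T$ and $Z\in\mathcal Z$, let $w_Z(t)$ be a point of $W_n$ nearest to $t$ for $d_n^Z$. Let $\delta_Z(t)$ be the smallest number in $\{2^jD:|j|\le n\}$ that is at least $d_n^Z(t,W_n)$. Then
\begin{equation}\label{round}
\delta_Z(t)\le2d_n^Z(t,W_n)+2^{-n}D .
\end{equation}
For each $t$, apply Theorem \ref{select} to the functions
\[
g_Z(\lambda)=f_Z(\lambda/r_Z),\qquad r_Z=2\delta_Z(t)/u,\qquad Z\in\mathcal Z .
\]
It selects $O(R_n)$ laws, which depend on $t$. The \emph{label} of $t$ is the set of triples $(Z,w_Z(t),\delta_Z(t))$ over the selected laws. There are at most $4^nN_n(2n+1)$ possible triples. Hence the partition $\mathcal P_n$ of $T$ according to labels satisfies $\log_2|\mathcal P_n|\lesssim R_n2^n$.

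Suppose that $s$ and $t$ have the same label. For every selected $Z$, the triangle inequality gives $\cN_u^Z(s-t)\le2\delta_Z(t)=r_Zu$. By \eqref{dual1}, the vector $x=s-t$ satisfies \eqref{hyp}. Theorem \ref{select} and \eqref{dual2} now give
\[
\cN^Z_{R_nu}(s-t)\lesssim R_n\delta_Z(t)\qquad\text{for every }Z\in\mathcal Z .
\]
Since $R_nu\le2^{2n}$, we may pass from $Z$ to any law of its type. With \eqref{round}, we obtain
\begin{equation}\label{cell}
\cN^Y_{R_n2^n}(s-t)\lesssim R_n\big(d_n^Y(t,W_n)+2^{-n}D\big)\qquad(Y\in\cL).
\end{equation}

Let $\mathcal B_n$ be the common refinement of $\mathcal P_1,\dots,\mathcal P_n$. Then $\log_2|\mathcal B_n|\le u_n:=C_1R_n2^n$ for a constant $C_1\ge1$, and $2u_n\le u_{n+1}\le4u_n$. Put $\cA_k=\{T\}$ if $2^k<u_1$, and $\cA_k=\mathcal B_n$ if $u_n\le2^k<u_{n+1}$. This sequence is admissible.

The levels with $2^k<u_1$ contribute $O(D)$ to $\Gamma_Y(\cA)$. Each $n$ is used for at most two levels $k$, and for them $\cN_{2^k}\le4C_1\cN_{R_n2^n}$. So the $d_k^Y$-diameter of $A_k(t)$ is at most a constant times the right side of \eqref{cell}. Summing over $n$ completes the proof.
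\end{proof}

Apply Proposition \ref{part} to the nets of Proposition \ref{nets}. The numbers $R_{b_\ell}$ grow at least geometrically, so for every $Y\in\cL$,
\[
\Gamma_Y(\cA)\lesssim D+S_Y\sum_{\ell:\,b_\ell<m}R_{\min(b_{\ell+1},m)}\lesssim R_mS_Y .
\]
Finally, $R_m\sim\log\log N/\log\log\log N$.

\subsection{The upper bound in \eqref{PF}}
For $0\le k\le m$, let $Z_k\in\cL$ be the law with
\[
Q_k(y)=\min\big(y,\,2^k(y/2^k)^a\big).
\]
By \eqref{four}, choose $\mu_k$ with $F_{Z_k}(\mu_k)\gtrsim S_{Z_k}$. Let $\mu$ be the average of $\mu_0,\dots,\mu_m$.

Fix $Y\in\cL$ and put $c_k=Q(2^k)/2^k$. By \eqref{growth}, $c_kQ_k\le2Q$ on $[1,\infty)$. Hence $c_kI_\mu^{Z_k}\le2I_\mu^Y$. Using \eqref{gibbs}, we get
\[
F_Y(\mu)\ge\frac1{2(m+1)}\sum_{k=0}^mc_k\int I_\mu^{Z_k}\,d\mu_k\gtrsim\frac1m\sum_{k=0}^mc_kS_{Z_k}.
\]
Put $c=\sum_kc_k$, and let $Z\in\cL$ be the law with $Q_Z=c^{-1}\sum_kc_kQ_k$. If $2^{k-1}<y\le2^k$, then $Q(y)\le2c_kQ_k(y)$. So $Q\le2cQ_Z$ on $[1,2^m]$, and Lemma \ref{compare} gives $S_Y\lesssim cS_Z$. Realize $Z$ and all the $Z_k$ with the same signs and exponential variables. Subadditivity of the maximum then gives $cS_Z\le\sum_kc_kS_{Z_k}$. Thus $F_Y(\mu)\gtrsim S_Y/m$.

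\subsection{The upper bound in \eqref{PJ}}
Let $\theta=(1+a)/2$, and let $Z\in\cL$ have $Q_Z(y)=\min(y,y^\theta)$. Take the measure $\mu$ of Lemma \ref{basic}(d) for $Z$. Given $Y\in\cL$, let $\kappa_-$ and $\kappa_+$ be the minimum and the maximum of $Q(y)/y^\theta$ on $[1,2^m]$. By \eqref{growth},
\[
\kappa_+/\kappa_-\le2\cdot2^{m(1-a)/2}\lesssim(\log N)^{(1-a)/2}.
\]
Lemma \ref{compare} gives $J_Y(\mu)\gtrsim\kappa_-S_Z$ and $S_Y\lesssim\kappa_+S_Z$, which proves the bound.

\section{Extremal examples}

By \eqref{four}, each price is bounded below by a positive constant. We may therefore assume that $N$ is large.

\subsection{Case 1: majorizing measures}\label{ex1}
Consider the infinite rooted tree whose nodes are numbered $1,2,\dots$ in breadth-first order, and in which node $i$ has $N_{k_i}=2^{y_i}$ children. Here
\[
k_i=4i^2,\qquad y_i=2^{k_i},\qquad\text{and we put}\quad w_i=2^{-i}y_i^{-3/4}.
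\]
For a path $\pi=(i_0,\dots,i_L)$ starting at the root, let
\[
t_\pi=\sum_{\ell<L}w_{i_\ell}e_{i_{\ell+1}},
\]
where $(e_i)$ is the standard basis. Let $T_L$ be the set of these vectors. If $n_L$ is the number of nodes of depth at most $L$, then $n_{L+1}\le n_L(1+N_{4n_L^2})$. Hence $\log^*|T_L|\lesssim L$.

We attach to each path a law whose tail is enlarged at the scales of that path. Let $q_\pi(x)=x$ for $x\le1$, and for $x\ge1$ let
\[
q_\pi(x)=x^{3/4}\max\Big(1,\ \max_{\ell<L}2^{\,i_\ell-|\log_2x-k_{i_\ell}|/4}\Big).
\]
Then $q_\pi(1)=1$, and $\log q_\pi$ is a continuous piecewise linear function of $\log x$ with slopes in $[1/2,1]$. Define $Q_\pi(y)=\int_0^yq_\pi(x)\,dx/x$. This function is concave, equals $y$ on $[0,1]$, and satisfies
\[
q_\pi\le Q_\pi\le2q_\pi,\qquad Q_\pi(4y)\ge2Q_\pi(y).
\]
So it defines a law $Y^\pi\in\cL$. Since $|k_i-k_j|/4\ge i+j$ for $i\ne j$,
\begin{equation}\label{bump}
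w_iq_\pi(y_i)=\begin{cases}1,&i\in\{i_0,\dots,i_{L-1}\},\\2^{-i},&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{bounded}
$S_{Y^\pi}(T_L)$ is bounded by a universal constant.
\end{lemma}

\begin{proof}
Let $V$ be the supremum of $|Y_c|/Q_\pi(y_i)$ over all nodes $i$ and all children $c$ of $i$. For $z\ge1$ we have $zQ_\pi(y)\ge Q_\pi(zy)$. Hence $\PP(V>z)\le\sum_i2^{y_i}e^{-zy_i}$, and $\E V$ is bounded by a universal constant.

Consider any path $\pi'$. The edges it shares with $\pi$ contribute at most $\sum_{\ell<L}w_{i_\ell}|Y_{i_{\ell+1}}|$ to $X_{t_{\pi'}}$. This bound does not depend on $\pi'$, and its mean is at most $1$. Of the other edges, at most one starts at a node of $\pi$. By \eqref{bump}, it contributes at most $2V$. The remaining edges start at distinct nodes outside $\pi$, so together they contribute at most $2V\sum_i2^{-i}\le2V$.
\end{proof}

Let $\mu$ be any measure on $T_L$. Build $\pi$ by moving at each step to a child whose descendants have the least mass. Fix $\ell<L$ and write $i=i_\ell$. Let $E_\ell\subset T_L$ consist of the vectors whose paths pass through $i_{\ell+1}$. Then
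\begin{equation}\label{light}
\mu(E_\ell)\le2^{-y_i},\qquad|(s-t_\pi)_{i_{\ell+1}}|=w_i\quad\text{for }s\in T_L\setminus E_\ell .
\end{equation}
Since $2^{-y_i}<\eta_{k_i-1}$, \eqref{alloc} and \eqref{bump} give
\[
\rho^{Y^\pi}_{k_i-1}(\mu,t_\pi)\ge w_i\hat Q_\pi(y_i/2)\ge w_iQ_\pi(y_i)/4\ge1/4 .
\]
These $L$ levels are distinct, so $M_{Y^\pi}(\mu)\ge L/4$. Take the largest $L$ with $|T_L|\le N$. Then $L\gtrsim\log^*N$, and Lemma \ref{bounded} gives the lower bound in \eqref{PM}.

\subsection{Case 2: partitions}\label{ex2}
Here and in Case 3 we use only the ordered family $U(x)=\max(x,x^2/v)$, $v\ge1$. Its inverse functions are
\[
Q^{(v)}(y)=\min(y,\sqrt{vy}).
\]
Let $K\ge4$ be a power of $2$. For $1\le j\le K$, put
\[
y_j=(16K)^j,\qquad u=y_K,\qquad h_j=u/y_j,\qquad\alpha_j=2^j/u .
\]
For each $j$ take $h_j$ blocks of $2^{y_j}$ coordinates, all blocks being disjoint. Let $T_j$ consist of the vectors supported on these $h_j$ blocks that have exactly one nonzero coordinate in each block, equal to $\alpha_j$. Then $|T_j|=2^u$, and $T=T_1+\dots+T_K$ has $2^{Ku}$ points.

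Let $Z_j$ be the law with $v=v_j:=Ky_j$. By \eqref{max},
\[
S_{Z_j}(T)\lesssim\sum_ih_i\alpha_iQ^{(v_j)}(y_i)=\sum_i2^i\min\big(1,\sqrt{v_j/y_i}\big)\le\sum_i2^i\min(1,4^{j-i})\lesssim2^j .
\]

Let $\cA$ be any admissible sequence, and define $k$ by $2^k=Ku/4$. Some cell $A\in\cA_k$ has at least $2^{3Ku/4}$ points. So for some $j$, its projection onto $T_j$ has at least $2^{3u/4}$ points. The number of points of $T_j$ that differ from a given one in at most $h_j/4$ blocks is at most $2^{h_j}2^{u/4}<2^{3u/4}$. Hence there are $s,t\in A$ that differ in more than $h_j/4$ blocks of $T_j$.

In \eqref{alloc}, assign the value $2^k/h_j=v_j/4$ to one coordinate where $s$ and $t$ differ in each of these blocks. Since $Q^{(v_j)}(y)=y$ for $y\le v_j$,
\[
d_k^{Z_j}(s,t)\ge\frac{h_j}4\cdot\alpha_j\cdot\frac{2^k}{2h_j}=\frac{2^jK}{32}.
\]
Thus $\Gamma_{Z_j}(\cA)\gtrsim KS_{Z_j}(T)$. Finally, $\log_2\log_2|T|\lesssim K\log K$. The largest $K$ with $|T|\le N$ therefore satisfies $K\gtrsim m/\log m$, which is the lower bound in \eqref{PG}.

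\subsection{Case 3: Fernique's functional}\label{ex3}
Let $K=\lfloor(m-2)/4\rfloor$. For $1\le j\le K$, let $T_j$ consist of $N_{4j}$ vectors of the form $8^{-j}e_i$, using disjoint sets of coordinates for different $j$. Put $T=\{0\}\cup T_1\cup\dots\cup T_K$, so that $|T|\le N_{4K+1}\le N$ and $D\le1$. Let $Z_j$ be the law with $v=16^j$. By \eqref{max}, $S_{Z_j}(T)\gtrsim8^{-j}16^j=2^j$.

For $n<m$, take $W_n=\{0\}\cup\bigcup_{4i<n}T_i$. For $t\in T_i$,
\[
\sum_nd_n^{Z_j}(t,W_n)\le8^{-i}\sum_{n\le4i}Q^{(16^j)}(2^n)\lesssim8^{-i}Q^{(16^j)}(16^i)=2^{j-|i-j|}.
\]
Lemma \ref{basic}(c) now gives, for every $\mu$,
\[
\sum_{j=1}^K\frac{F_{Z_j}(\mu)}{S_{Z_j}(T)}\lesssim\sum_{j=1}^K\Big(2^{-j}+\sum_i\mu(T_i)2^{-|i-j|}\Big)\lesssim1 .
\]
Some term on the left is therefore $\lesssim1/K$. This is the lower bound in \eqref{PF}.

\subsection{Case 4: separation trees}
Two laws suffice: $Y$ with $Q_Y(x)=x$, and $Z$ with $Q_Z(x)=\min(x,x^a)$. Put $k=m-2$, $y=2^k$ and $w=y^{-(1+a)/2}$. Let
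\[
T=\{e_1\}\cup\{we_i:2\le i\le N_k+1\}.
\]
Then $|T|\le N$ and $1\le D\le2$. Also $S_Z(T)\gtrsim1$, and $S_Y(T)\gtrsim wy=y^{(1-a)/2}$ by \eqref{max}.

Let $\mu$ be any measure. If $\mu(e_1)\ge1/4$, then $\rho_n(\mu,e_1)=0$ for $n\ge1$, and so $J_Y(\mu)\le2$. Otherwise the remaining points have total mass greater than $3/4$. The heaviest of them, say $t$, has mass at least $\eta_{k+1}$. Hence $\rho_n^Z(\mu,t)=0$ for $n>k$, and $\rho_n^Z(\mu,t)\le2w2^{an}$ for $n\le k$. So $J_Z(\mu)\lesssim wy^a=y^{-(1-a)/2}$.

In both cases one of the two laws loses a factor of order at least $y^{(1-a)/2}\sim(\log N)^{(1-a)/2}$. This proves the lower bound in \eqref{PJ}. Taking $\mu=\mu_\cT$ and using Lemma \ref{tree} gives the assertion about trees. The proof of Theorem \ref{main} is complete.

\begin{remark}
The assumption of identical distribution is essential in \eqref{PM}. For $T=\{e_1,\dots,e_N\}$ and any $\mu$, some $e_i$ has mass at most $1/N$. Give that coordinate the law $Y$ of Case 4 and all other coordinates the law $Z$, and define $\cN_u$ with the function $\hat U$ of each coordinate. The expected supremum is $O((\log N)^a)$, while $\rho_{m-1}(\mu,e_i)\gtrsim\log N$.
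\end{remark}

\section{Applications}

\subsection{Ordered families}

\begin{proof}[Proof of Theorem \ref{ordered}]
The second assertion was proved in Sections \ref{ex2} and \ref{ex3}. For the first, we may assume $|T|\ge2$. Choose $c=c(C_0)>0$ with $S_Y\ge cD$ for all $Y\in\cL$, and put
\[
\mathcal F_i=\{Y\in\mathcal F:2^i\le S_Y/(cD)<2^{i+1}\},\qquad i\ge0 .
\]
If $\mathcal F_i$ is nonempty, choose in it one law of each type at horizon $m$ that occurs there. Among these finitely many laws, let $Z_i$ have the largest function $Q$ on $[1,\infty)$. By Lemma \ref{types}, $Q_Y\le4Q_{Z_i}$ on $[1,2^m]$ for every $Y\in\mathcal F_i$.

For $2\le n<m$, let $W_n=\bigcup_{i<n}W^{Z_i}_{n-1}$. If this union is empty, or if $n=1$, let $W_n$ be a single point. For $n\ge2$ we have $nN_{n-1}\le N_n$, so this defines a net sequence.

Let $Y\in\mathcal F_i$. The levels $n\le\max(i,1)$ contribute $O(2^iD)=O(S_Y)$ to $\sum_nd_n^Y(t,W_n)$. At the other levels, $d_n^Y(t,W_n)\le8\,d_{n-1}^{Z_i}(t,W_{n-1}^{Z_i})$. By \eqref{good} they contribute $O(S_{Z_i})=O(S_Y)$. Lemma \ref{basic}(a) completes the proof.
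\end{proof}

\subsection{Arbitrary log-concave tails}\label{general}
In this subsection all constants are universal, and $T\subset\mathbb R^d$. The variable $Y$ is symmetric and nonzero, and $U$ is convex and may take the value $+\infty$. We normalize by $\sup\{x:U(x)\le1\}=1$. Let $x_Y\in[1,\infty]$ be the essential supremum of $|Y|$. Following \cite{HWW1}, define
\begin{gather*}
\Psi_Y(\lambda)=\int_0^{x_Y}\hat U'_+(x)\mathbf 1_{\{\hat U'_+(x)<\lambda\}}\,dx,\qquad
c_r^Y(s,t)=\sum_i\Psi_Y(|s_i-t_i|/r),\\
\Phi^Y_r(\mu,t)=-\log\sum_{s\in T}\mu(s)e^{-c_r^Y(s,t)},\qquad
\widetilde M_Y(\mu)=\max_{t\in T}\int_0^\infty\Phi_r^Y(\mu,t)\,dr .
\end{gather*}
The function $\Psi_Y$ is nondecreasing and equals $\lambda^2/4$ on $[0,2]$.

\begin{theorem}[Hu, Wang and Wu {\cite[Theorem 1.1]{HWW1}}]\label{hww}
For every such law and every finite $T\subset\mathbb R^d$, $S_Y(T)\sim\inf_\mu\widetilde M_Y(\mu)$ with universal constants.
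\end{theorem}

We still have $D\lesssim S_Y$, by Khintchine's inequality and $\E|Y|\ge1/e$.

\begin{proof}[Proof of Theorem \ref{all}]
Define the $\Psi$-type of $Y$ at horizon $b$ to be the sequence
\[
\big(\lfloor\log_2\min(\Psi_Y(2^j),2^b)\rfloor\big)_{1\le j\le b}.
\]
It is nondecreasing with values in $\{0,\dots,b\}$, so there are at most $\binom{2b}b\le4^b$ such types.

Let $Y$ and $Z$ have the same $\Psi$-type. Then $\min(\Psi_Y(\lambda),2^b)\le2\Psi_Z(2\lambda)$ for $\lambda\le2^b$. This is clear for $\lambda\le2$, and otherwise follows by rounding $\lambda$ up to a power of $2$. Hence $\min(c_r^Y,2^b)\le2c^Z_{r/2}$ on $T\times T$ whenever $r\ge2^{-b}D$. For such $r$ and any $\nu$, Jensen's inequality gives
\[
e^{-\Phi_r^Y(\nu,t)}+e^{-2^b}\ge\sum_s\nu(s)e^{-2c^Z_{r/2}(s,t)}\ge e^{-2\Phi^Z_{r/2}(\nu,t)}.
\]
Therefore
\begin{equation}\label{soft}
\min\big(\Phi_r^Y(\nu,t),2^b\big)\le2\Phi^Z_{r/2}(\nu,t)+\log2\qquad(r\ge2^{-b}D).
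\end{equation}

Put $\beta_0=5$, $h_\ell=2^{\beta_\ell}$ and $\beta_{\ell+1}=h_\ell/4$. For each $\ell\ge1$ and each $\Psi$-type at horizon $\beta_\ell$, choose a law $Z$ of that type with $S_Z$ at most twice the infimum over the type. By Theorem \ref{hww}, choose $\nu_Z$ with $\widetilde M_Z(\nu_Z)\lesssim S_Z$. Let $\mu$ be the mixture that gives weight $2^{-\ell-1}4^{-\beta_\ell}$ to each $\nu_Z$ chosen at stage $\ell$, and the remaining weight to the uniform measure on $T$. The remaining weight is at least $1/2$, so $\Phi_r^Y(\mu,t)\le\log(2N)$.

Fix $Y$ and $t$, and write $\Phi_r=\Phi_r^Y(\mu,t)$. We decompose
\[
\Phi_r=\min(\Phi_r,h_0)+\sum_{\ell\ge1}\big(\min(\Phi_r,h_\ell)-h_{\ell-1}\big)_+ .
\]
Only the $O(\log^*N)$ terms with $h_{\ell-1}<\log(2N)$ can be nonzero. The first term has integral $O(D)$, since $\Phi_r\le D^2/(4r^2)$ for $r\ge D$.

For the $\ell$th term, let $Z$ be the law chosen at stage $\ell$ for the type of $Y$. When $r\ge D/h_\ell$, \eqref{soft} and the weight of $\nu_Z$ in $\mu$ give
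\[
\min(\Phi_r,h_\ell)\le2\Phi^Z_{r/2}(\nu_Z,t)+(\ell+2+2\beta_\ell)\log2\le2\Phi^Z_{r/2}(\nu_Z,t)+h_{\ell-1}.
\]
The integral of the $\ell$th term is thus at most $D+4\widetilde M_Z(\nu_Z)\lesssim S_Y$. This proves the upper bound.

For optimality, take the set $T_L$ of Section \ref{ex1}, any measure $\mu$, and the path $\pi$ satisfying \eqref{light}. Let $Y=Y^\pi$, and let $i=i_\ell$ with $\ell<L$. At the point $x=Q_\pi(y_i)$ we have $\hat U(x)=2y_i-1\ge y_i$. By \eqref{bump}, also $\hat U'(x)=2y_i/q_\pi(y_i)=2y_iw_i$. Hence $\Psi_Y(\lambda)\ge y_i$ for $\lambda>2y_iw_i$.

For $r<1/(2y_i)$, \eqref{light} now gives
\[
e^{-\Phi_r^Y(\mu,t_\pi)}\le2^{-y_i}+e^{-y_i},
\]
and so $\Phi_r^Y(\mu,t_\pi)\ge y_i/2$. The $L$ intervals $\big(1/(4y_{i_\ell}),1/(2y_{i_\ell})\big)$ are disjoint. Integrating over them gives $\widetilde M_Y(\mu)\ge L/8$. By Lemma \ref{bounded}, $S_Y(T_L)\lesssim1$, and as before we may take $L\gtrsim\log^*N$.
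\end{proof}

\begin{thebibliography}{99}

\bibitem{BL} Bednorz, W., Lata{\l}a, R. On the boundedness of Bernoulli processes. \emph{Ann. of Math.} \textbf{180} (2014), 1167--1203.

\bibitem{BMM} Bednorz, W., Martynek, R., Meller, R. An invariant variational proof for canonical processes with independent symmetric log-concave tails. arXiv:2609.19982.

\bibitem{BDOS} Borst, S., Dadush, D., Olver, N., Sinha, M. Majorizing measures for the optimizer. arXiv:2012.13306.

\bibitem{CS} Chakrabarty, D., Swamy, C. Approximation algorithms for minimum norm and ordered optimization problems. arXiv:1811.05022.

\bibitem{CR} Chu, Y., Raginsky, M. Majorizing measures, codes, and information. arXiv:2305.02960.

\bibitem{DLP} Ding, J., Lee, J. R., Peres, Y. Cover times, blanket times, and majorizing measures. \emph{Ann. of Math.} \textbf{175} (2012), 1409--1471.

\bibitem{Fer} Fernique, X. R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes. \emph{Lecture Notes in Math.} \textbf{480}, Springer, 1975, 1--96.

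\bibitem{GM} Goel, A., Meyerson, A. Simultaneous optimization via approximate majorization for concave profits or convex costs. \emph{Algorithmica} \textbf{44} (2006), 301--323.

\bibitem{GZ} Gu\'edon, O., Zvavitch, A. Supremum of a process in terms of trees. \emph{Lecture Notes in Math.} \textbf{1807}, Springer, 2003, 136--147.

\bibitem{GMS} Gupta, S., Moondra, J., Singh, M. Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

\bibitem{HUW} Hu, X., Ulyanov, V. V., Wang, H. The dual majorizing measure theorem for canonical processes. arXiv:2512.24576.

\bibitem{HWW1} Hu, X., Wang, H., Wu, X. Majorizing measures for canonical processes with log-concave tails. arXiv:2609.13959.

\bibitem{HWW2} Hu, X., Wang, H., Wu, X. Chaining, tree and measure for some canonical processes. arXiv:2610.01709.

\bibitem{Lat} Lata{\l}a, R. Sudakov minoration principle and supremum of some processes. \emph{Geom. Funct. Anal.} \textbf{7} (1997), 936--953.

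\bibitem{LT} Lata{\l}a, R., Tkocz, T. A note on suprema of canonical processes based on random variables with regular moments. \emph{Electron. J. Probab.} \textbf{20} (2015). arXiv:1406.6584.

\bibitem{MN} Mendel, M., Naor, A. Ultrametric skeletons. \emph{Proc. Natl. Acad. Sci. USA} \textbf{110} (2013), 19256--19262.

\bibitem{Tal87} Talagrand, M. Regularity of Gaussian processes. \emph{Acta Math.} \textbf{159} (1987), 99--149.

\bibitem{Tal94} Talagrand, M. The supremum of some canonical processes. \emph{Amer. J. Math.} \textbf{116} (1994), 283--325.

\bibitem{Talbook} Talagrand, M. \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}, 2nd ed. Springer, 2021.

\end{thebibliography}

\end{document}
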